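\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Balanced Experimental Design under Imperfect Blinding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online experimental design when each assignment emits a noisy signal, and an adversary who sees these signals chooses the covariates and potential outcomes of later units. Let $\rho$ be the maximal correlation between an assignment and its signal, and let
\[
\kappa=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.
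\]
We give a linear-time design that is exactly unbiased against every such adversary. Its mean squared error is at most $\kappa$ times that of Bernoulli randomization plus $1-\kappa$ times the loss of an implicit ridge regression, up to an arbitrarily small multiple of the former. The ridge penalty depends on neither the sample size nor the dimension. We prove that no consistent design improves on the constant $\kappa$. Both results extend to multiple treatments with arbitrary probabilities. If the experimenter cannot see the signals, unbiasedness rules out any variance reduction, but a clipped self-balancing walk still attains the optimal squared imbalance $\kappa n+o(n)$.
\end{abstract}

\section{Introduction}
A randomized experiment is credible because its guarantees come from the assignment mechanism, which the experimenter controls. Balancing covariates makes the experiment more precise, at the cost of making assignments depend on one another. \citet{arbour} showed that this can be done online and in linear time, with an error bounded by the loss of an implicit ridge regression. They distinguish stochastic, oblivious and fully adversarial arrivals, and their guarantee is for the oblivious case, in which arrivals do not react to past assignments.

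Obliviousness amounts to perfect blinding, which the experimenter does not fully control. Treatments have visible side effects, codes are broken, and users describe what they were shown. Whoever recruits the next unit may respond to this information. If all assignments are revealed, no design has smaller worst-case imbalance than coin flipping \citep{spencer}. We ask how much of the benefit of balancing survives between these two extremes.

A satisfactory design for this setting has three properties. First, it is unbiased whatever the recruiter does with the leaked information. Existing balancing walks fail here: their bias can be of order $1/\log n$, far above the standard error. Second, it retains as much variance reduction as is possible, without a model for the outcomes. Third, it runs in linear time.

We give a design with all three properties. The answer to our question is, to leading order,
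\[
\text{mean squared error}\;=\;\kappa\times(\text{Bernoulli error})+(1-\kappa)\times(\text{regression residual}).
\]
Theorem~\ref{thm:main} attains this against every recruiter, and Theorem~\ref{thm:lower} gives one recruiter who forces it on every consistent design. The constant $\kappa$ runs from $0$ for oblivious arrivals to $1$ for fully adversarial ones, and it stays small for a long time. If half of all assignments are revealed, $83\%$ of the variance explained by the covariates can still be removed, with no selection bias. The design keeps a hidden Gaussian state, and after each signal it adjusts that state so that it is again exactly independent of everything the recruiter has seen.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method} gives the design and the results, and Section~\ref{sec:examples} evaluates $\kappa$ for common failures of blinding. Proofs are in the appendix.

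\section{Related Work}\label{sec:related}
The ridge guarantee originates with the offline Gram--Schmidt Walk design of \citet{harshaw}. The online version of \citet{arbour} builds on the self-balancing walk \citep{als,dwivedi}. For oblivious arrivals, signed sums with a constant sub-Gaussian parameter have since been obtained by \citet{krr}, and in linear time by \citet{adenali}. The idea of moving a Gaussian vector along each arriving direction while preserving its law is due to \citet{lss}; see also \citet{chewi}. We need to preserve its law conditionally on the adversary's view.

Positive results against adaptive adversaries restrict the vectors that may be sent, for example to smoothed distributions \citep{hrs} or to edges of a graph \citep{bpss}. We leave the vectors arbitrary and restrict what the adversary sees. The information bounds of \citet{russo} and \citet{xu} can be applied to any sub-Gaussian walk in our model. They give squared imbalance $O(1+\rho^2n)$ in each direction, without a sharp constant. They multiply the ridge bound by a factor of order $1+\rho^2n$, and so say nothing useful about the treatment effect.

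Selection bias has been studied since \citet{blackwell} and \citet{efron}, and \citet{berger} discusses its link to failures of blinding. The usual theory lets the recruiter see all past assignments and trades predictability against balance; see \citet{zhang} and \citet{mcnulty} for recent results. We know of no earlier work that determines the attainable balance or precision under noisy observation.

Several of our tools come from elsewhere. Restoring independence by a conditional quantile map is the posterior matching principle of feedback communication \citep{shayevitz}. Splitting a sum into forward and backward martingales follows \citet{lyons}. Lemma~\ref{lem:lms} is a variant of the worst-case analysis of gradient descent by \citet{clw}. The time reversal in the proof of Theorem~\ref{thm:blind} is the one used in the thermodynamics of feedback \citep{sagawa,horowitz}.

\section{Background and Problem Setting}\label{sec:problem}
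Unit $t=1,\dots,n$ has covariates $x_t\in\R^d$ with $\|x_t\|\le1$ and potential outcomes $y_t(0),y_t(1)$. The matrix $X$ has rows $x_t^\top$. The design sees $x_t$ and assigns $A_t\in\{0,1\}$, with target probabilities $q_1=q\in(0,1)$ and $q_0=1-q$. Outcomes are not available to the design. The estimand is the average effect in the recruited sample, and the estimator is the usual one:
\[
\tau=\frac1n\sum_t\big(y_t(1)-y_t(0)\big),\qquad
\hat\tau=\frac1n\sum_t\Big(\frac{A_ty_t(1)}{q}-\frac{(1-A_t)y_t(0)}{1-q}\Big).
\]
Standardize assignments by $\eta(1)=\sqrt{(1-q)/q}$ and $\eta(0)=-\sqrt{q/(1-q)}$, and write $\eta_t=\eta(A_t)$. Then
\begin{equation}\label{eq:error}
\hat\tau-\tau=\frac1n\sum_t\mu_t\eta_t,\qquad \mu_t=\eta(1)y_t(1)-\eta(0)y_t(0).
\end{equation}
The covariate imbalance is $W=\sum_t\eta_tx_t$. We assume $\E\|\mu\|^2<\infty$.

\subsection{Robustness under imperfect blinding}
After each assignment a signal $O_t$ becomes public. The recruiter knows the design, and the two have independent private randomness. Let $\cG_t$ be generated by $O_1,\dots,O_t$ and the recruiter's randomness.

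\begin{assumption}[Imperfect blinding]
The covariates and potential outcomes of unit $t$ are $\cG_{t-1}$-measurable. The assignment $A_t$ is a function of $x_1,\dots,x_t$, of $O_1,\dots,O_{t-1}$ and of the design's randomness. Given all private randomness and the history up to and including $A_t$, the signal $O_t$ has law $P_{A_t}$, where $P_0,P_1$ are fixed.
\end{assumption}

Arrivals are oblivious when $P_0=P_1$, and fully adversarial when the two laws are mutually singular. Under Bernoulli randomization the sum in \eqref{eq:error} is a martingale, so the mean squared error is always $\E\|\mu\|^2/n^2$.

Let $\E_0$ refer to a single draw $A\sim(q_0,q_1)$, $O\sim P_A$. Let $\pi_j(o)$ be the posterior probability of $A=j$ given $O=o$ in this draw. Define
\[
v(o)=\sum_j\pi_j(o)\eta(j),\quad \rho^2=\E_0v(O)^2,\quad b=\sqrt{1-\rho^2},\quad
\kappa=\frac{1-b}{1+b},\quad \lambda=\frac{b}{1+b}.
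\]
Since $\E_0v=0$ and $\E_0[v\eta]=\rho^2$, we have
\begin{equation}\label{eq:channel}
\E_0[v(O)\mid A]=\rho^2\eta(A).
\end{equation}

Any $\rho>0$ is enough to bias a balancing walk. Take $q=1/2$, $x_t=1$ and $w_t=\sum_{u\le t}\eta_u$. For an integer parameter $c$, the walk of \citet{arbour} gives $\eta_{t+1}$ conditional mean $-w_t/c$. Let the recruiter choose the bounded values $\mu_1=0$ and $\mu_{t+1}=-v(O_t)$. Then
\[
n\,\E(\hat\tau-\tau)=\frac{\rho^2}{c}\sum_{t<n}\E[\eta_tw_t]=\frac{\rho^2}{2c}\big(\E w_{n-1}^2+n-1\big).
\]
For $c$ of order $\log n$, the bias is at least of order $\rho^2/\log n$.

\section{Online Assignment under Imperfect Blinding}\label{sec:method}
\textbf{The Concealed Balancing Walk.} Algorithm~\ref{alg:main} has a step size $\eps>0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar s$ be $s$ clipped to $[-\eps^{-1/2},\eps^{-1/2}]$. Put $\ell_j(s)=1-\eps\lambda\eta(j)\bar s$, and let $F_o$ be the distribution function of the density
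\begin{equation}\label{eq:density}
u\longmapsto\sum_j\pi_j(o)\,\varphi\big(u-\eps\eta(j)\big)\,\ell_j\big(u-\eps\eta(j)\big).
\end{equation}
This function has a closed form in $\varphi$ and $\Phi$. Given the posterior $\pi(O_t)$, each unit costs $O(d)$ arithmetic operations and $O(1)$ evaluations of $\varphi$, $\Phi$ and $\Phi^{-1}$.

\begin{algorithm}[h]
\caption{assigns each unit online and keeps the state $\xi$ independent of the signals.}\label{alg:main}
\begin{algorithmic}
\STATE Draw $\xi\sim N(0,I_{d+1})$.
\FOR{$t$ from $1$ to $n$}
\STATE Append the coordinate $\sqrt{1-\|x_t\|^2}$ to $x_t$, making it a unit vector.
\STATE $s\gets\ip{\xi}{x_t}$. Assign $A_t=j$ with probability $q_j\ell_j(s)$.
\STATE Observe $O_t$. Set $u\gets s+\eps\eta(A_t)$ and $s'\gets\Phi^{-1}(F_{O_t}(u))$.
\STATE With probability $\eps^3$ draw $s^+\sim N(0,1)$; otherwise set $s^+\gets s'$.
\STATE $\xi\gets\xi+(s^+-s)x_t$.
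\ENDFOR
\end{algorithmic}
\end{algorithm}

The move from $s$ to $u$ is a self-balancing step. The move from $u$ to $s'$ removes what the signal has revealed about the state. To first order it is a shift, and these shifts add up to the imbalance that is never corrected. The value of $\lambda$ is the one for which the move involves no rescaling on average. The rare redraw keeps higher-order errors from accumulating.

The design implicitly runs an online regression on outcomes that it never sees. With the padded covariates, $\gamma=\eps^2b\lambda$ and $\beta_0=0$, define
\begin{equation}\label{eq:lms}
f_t=\ip{\beta_{t-1}}{x_t},\qquad r_t=\mu_t-f_t,\qquad \beta_t=\beta_{t-1}+\gamma r_tx_t,
\end{equation}
and let $V=\kappa\|\mu\|^2+(1-\kappa)\ip{\mu}{r}$.

\begin{theorem}[Main]\label{thm:main}
There are $\eps_0,C>0$, depending only on $q$, such that Algorithm~\ref{alg:main} with $\eps\le\eps_0$ has the following properties for all $n$, $d$, signal laws and recruiters.
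\begin{enumerate}
\item $\Pr(A_t=j\mid\cG_{t-1})=q_j$ for all $t$ and $j$. Hence $\E(\hat\tau-\tau)=0$, and $(X,\mu)$ has the same law as under Bernoulli randomization.
\item $\big|n^2\E(\hat\tau-\tau)^2-\E V\big|\le C\sqrt\eps\,\E\|\mu\|^2$.
\item If $\rho<1$, then
\[
n^2\E(\hat\tau-\tau)^2\le(\kappa+C\sqrt\eps)\,\E\|\mu\|^2+(1-\kappa)\,\E\min_{\beta\in\R^d}\Big[\|\mu-X\beta\|^2+\frac{4\|\beta\|^2}{\eps^2(1-\rho^2)}\Big].
\]
\end{enumerate}
\end{theorem}

The minimum is inside the expectation, so $\beta$ may be fitted to the sample that was actually recruited. For fixed $\rho<1$, bounded outcomes and bounded $\|\beta\|$, the choice $\eps=n^{-2/5}$ makes both the $\sqrt\eps$ term and the penalty $O(n^{4/5})$, in any dimension.

\subsection{Error bounds}
The weights $\kappa$ and $1-\kappa$ cannot be improved. For a given design and recruiter, let $\bar q_j=n^{-1}\sum_t\Pr(A_t=j)$ and $\zeta=\max_j|\bar q_j/q_j-1|$. Changing the outcomes does not change $\zeta$. Taking $\mu_t\equiv1$ therefore shows that $\zeta=0$ for an unbiased design and $\zeta\to0$ for a consistent one.

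\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge2$. There is a rule for choosing covariates, which does not depend on the design, under which every design satisfies
\[
\E\|W\|^2\ge(1-3\zeta)\,\kappa n .
\]
For any $R,\sigma\ge0$, the recruiter can also choose outcomes and a random $\beta$ with $\|\beta\|^2=2R^2$, $\E\|X\beta\|^2=nR^2$ and $\E\|\mu-X\beta\|^2=n\sigma^2$, such that every design satisfies
\[
n^2\E(\hat\tau-\tau)^2\ge(1-3\zeta)\Big[\kappa\,\E\|\mu\|^2+(1-\kappa)\,\E\|\mu-X\beta\|^2\Big].
\]
\end{theorem}

Thus Theorem~\ref{thm:main} is asymptotically sharp at every ratio of explained to unexplained variance. The error is also asymptotically normal whenever its variance stabilizes.

\begin{proposition}[Normality]\label{prop:clt}
Consider a sequence of experiments with fixed $q$, uniformly bounded $\mu_t$ and $\eps\to0$ as $n\to\infty$. If $V/n$ converges in probability to a constant $\sigma_\infty^2$, then under Algorithm~\ref{alg:main}, $\sqrt n(\hat\tau-\tau)$ converges in law to $N(0,\sigma_\infty^2)$.
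\end{proposition}

\subsection{Balance without access to the signals}
Apply Theorem~\ref{thm:main} with $\mu$ equal to each column of $X$ and sum. For fixed $\rho$ and $d=o(n)$, letting $\eps\to0$ slowly gives $\E\|W\|^2\le\kappa n+o(n)$, which matches Theorem~\ref{thm:lower}.

Algorithm~\ref{alg:main} reads the signals. An unbiased design must do so if it is to reduce variance at all, even on a population fixed in advance.

\begin{proposition}\label{prop:need}
Let $\rho>0$. If a design does not read the signals and is unbiased against every recruiter, then $n^2\E(\hat\tau-\tau)^2=\|\mu\|^2$ for every nonrandom $(X,\mu)$.
\end{proposition}

Optimal balance alone needs neither the signals nor their law. Consider the walk of \citet{arbour} with a random start and with clipping in place of restarts. Fix $c\ge8\max_j|\eta(j)|^3$, and let $\psi(S)$ be $S/c$ clipped to $[-c^{-1/3},c^{-1/3}]$. Draw $w_0\sim N(0,I_d/d)$. At step $t$, assign $A_t=j$ with probability
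\[
q_j\big(1-\eta(j)\,\psi(\ip{w_{t-1}}{x_t})\big),
\]
and set $w_t=w_{t-1}+\eta_tx_t$.

\begin{theorem}\label{thm:blind}
For $n\ge2$, all signal laws and all recruiters, this walk satisfies
\[
\E\|W\|^2\le\kappa\sum_t\E\|x_t\|^2+C\big(nc^{-1/3}+cd\log n\big),
\]
where $C$ depends only on $q$ and $\rho$.
\end{theorem}

If $d\ge2$ and $d\log n=o(n)$, the single choice $c=(n/(d\log n))^{3/4}$ is therefore asymptotically minimax for imbalance under every fixed signal law, among designs with $\zeta\to0$.

\subsection{Multiple Treatments}\label{sec:multi}
Let there be $k$ arms with probabilities $q_j>0$ and signal laws $P_j$, and put $m=k-1$. Choose scores $\eta(j)\in\R^m$ with $\E_0\eta=0$ and $\E_0\eta\eta^\top=I$. Define $v(o)\in\R^m$ as before, and rotate the scores so that
\[
\E_0vv^\top=\operatorname{diag}(\rho_1^2,\dots,\rho_m^2).
\]
The $\rho_i$ are the canonical correlations between arm and signal. They determine $b_i,\kappa_i,\lambda_i,\gamma_i$ as above. The constant function and the coordinates of $\eta$ form an orthonormal basis of the functions of $j$, so \eqref{eq:channel} holds in each coordinate.

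For the same reason, the inverse probability weighted estimator of $n^{-1}\sum_{t,j}\alpha_jy_t(j)$ has error $n^{-1}\sum_t\ip{\mu_t}{\eta_t}$, where $\mu_t=\sum_j\alpha_jy_t(j)\eta(j)$. Let $\mu^{(i)}\in\R^n$ list the $i$th coordinates of the $\mu_t$, and let $W_i=\sum_t\eta_{t,i}x_t$.

Algorithm~\ref{alg:main} changes in three places. The state is an $m\times(d+1)$ standard Gaussian matrix $\xi$, with $s=\xi x_t$ and update $(s^+-s)x_t^\top$. We use $\ell_j(s)=1-\eps\ip{\Lambda\eta(j)}{\bar s}$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and clipping is coordinatewise. Finally,
\[
s_i'=\Phi^{-1}\big(F_{O_t}(u_i\mid u_1,\dots,u_{i-1})\big),
\]
using the conditional distribution functions of \eqref{eq:density} on $\R^m$ \citep{rosenblatt}. That density is a sum of $k^2$ product functions, so these again have closed forms. The cost per unit is $O(kd)+\operatorname{poly}(k)$.

\begin{theorem}\label{thm:multi}
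For this design, Theorem~\ref{thm:main} holds with constants depending only on $(q_j)$, with the following changes. The quantity $V$ and the right-hand sides of parts 2 and 3 are computed from $(\mu^{(i)},\rho_i)$ and summed over $i$, and the ridge term is omitted when $\rho_i=1$. Conversely, if $d\ge k$, one rule for choosing covariates forces $\E\|W_i\|^2\ge(1-3\zeta)\kappa_in$ for all $i$ and all designs.
\end{theorem}

\section{Examples}\label{sec:examples}
Table~\ref{tab:kappa} evaluates the constant for two equally likely arms. For weak signals $\kappa\approx\rho^2/4$. When a small fraction $p$ of assignments is revealed, the loss is thus a quarter of the variance that those units would contribute if they were simply left unbalanced. At the other end, $1-\kappa\approx2\sqrt{1-\rho^2}$. Concealing only $1\%$ of the assignments still removes $18\%$ of the explained variance.

\begin{table}[h]
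\centering
\begin{tabular}{lccc}
\toprule
Signal & $\rho^2$ & $p$ & Benefit retained, $1-\kappa$\\
\midrule
Assignment revealed with probability $p$ & $p$ & 0.1 & 0.974\\
 & & 0.5 & 0.828\\
 & & 0.9 & 0.481\\
Guess that is correct with probability $p$ & $(2p-1)^2$ & 0.75 & 0.928\\
 & & 0.9 & 0.750\\
Side effect with probability $p$ if treated & $p/(2-p)$ & 0.4 & 0.928\\
\bottomrule
\end{tabular}
\caption{Asymptotic share of the explained variance that can be removed.}\label{tab:kappa}
\end{table}

\section{Conclusion}
Online balancing does not require perfect blinding. Against a recruiter who sees noisy signals of past assignments, the share of its benefit that can be kept is exactly $1-\kappa$, and this share is attainable in linear time with no selection bias.

Our results have limits. Algorithm~\ref{alg:main} needs the signal laws and must see each signal before the next arrival. Signals depend on a unit only through its arm. The remainder terms are not optimized, and when $\rho=0$ and outcomes are nearly linear, the oblivious algorithms of Section~\ref{sec:related} have better ones. Signals that reach the experimenter late are a natural next problem.

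\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} and the upper bounds in Theorem~\ref{thm:multi}}
We work with $k$ arms; Theorem~\ref{thm:main} is the case $m=1$. Constants depend only on $(q_j)$. This includes bounds on the scores, since $\|\eta(j)\|^2=1/q_j-1$. We take $\eps_0\le1$ small enough that $|\ell_j-1|\le1/2$, and reduce it below when needed. The probabilities $q_j\ell_j(s)$ sum to one because $\E_0\eta=0$. Let $B=\operatorname{diag}(b_i)$. In each coordinate,
\begin{equation}\label{eq:identities}
(1-\lambda)b=\lambda,\quad(1-\lambda)\rho^2=1-b,\quad(1-\lambda)^2\rho^2=\kappa,\quad2(1-b)+2b\lambda=1+\kappa.
\end{equation}

The \emph{reference step} is one step of the algorithm started from $s\sim N(0,I_m)$. We record it as $\omega=(s,A,O,s^+)$. By symmetry $\ell_j(s)$ has mean one, so $A$ has law $(q_j)$. We may therefore write $\E_0$ for expectation in the reference step, and we write $\|\cdot\|_0$ for its $L^2$ norm.

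Given $A=j$ and $O$, the variable $s$ has density $\varphi\ell_j$. Hence \eqref{eq:density} is the density of $u$ given $O=o$. It is positive and continuous, so $s'$ is standard Gaussian given $O=o$. Thus $s'$ and $s^+$ are each standard Gaussian and independent of $O$.

In the actual experiment, let $\omega_t$ be the record of step $t$, let $\xi_t$ be the state after it, and let $\cH_t$ be generated by $\cG_0,\xi_0,\omega_1,\dots,\omega_t$. Put $\cR_t=\sigma(\cG_n,\xi_t,\omega_{t+1},\dots,\omega_n)$. Then
\begin{equation}\label{eq:filtration}
\cG_0\subseteq\dots\subseteq\cG_n\subseteq\cR_n\subseteq\cR_{n-1}\subseteq\dots\subseteq\cR_0 .
\end{equation}
This filtration reveals the signals forwards in time and then the hidden variables backwards.

\begin{lemma}[Concealment]\label{lem:conceal}
The state $\xi_t$ is standard Gaussian and independent of $\cG_t$. The record $\omega_t$ has the reference law and is independent of $\cG_{t-1}$. For square-integrable $h$,
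\[
\E[h(\omega_t)\mid\cH_{t-1}]=\E_0[h\mid s=s_t],\qquad
\E[h(\omega_t)\mid\cR_t]=\E_0[h\mid s^+=s_t^+,\,O=O_t].
\]
\end{lemma}
\begin{proof}
The first claim holds at time $0$. Assume it at time $t-1$ and condition on $\cG_{t-1}$, which fixes the unit vector $x_t$. Write $\xi_{t-1}=s_tx_t^\top+\xi^\perp$. The two parts are independent Gaussians, and $s_t\sim N(0,I_m)$. The step uses only $s_t$ and fresh randomness. So $\omega_t$ has the reference law and is independent of $\xi^\perp$, and the first formula holds. Since $s_t^+$ is standard Gaussian and independent of $O_t$, the state $\xi_t=s_t^+x_t^\top+\xi^\perp$ is standard Gaussian and independent of $O_t$. This completes the induction.

Later steps depend on $\cH_t$ only through $(\cG_t,\xi_t)$, so $\E[h(\omega_t)\mid\cR_t]=\E[h(\omega_t)\mid\cG_t,\xi_t]$. The latter conditioning is on $\cG_{t-1},\xi^\perp,s_t^+,O_t$, and $\omega_t$ is independent of $(\cG_{t-1},\xi^\perp)$. This gives the second formula.
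\end{proof}

In particular $A_t$ has law $(q_j)$ given $\cG_{t-1}$, and the signals are i.i.d.\ and independent of $\cG_0$, as under Bernoulli randomization. This proves part 1.

Call a function $h(\omega)$ with $\E_0h=0$ \emph{forward} if $\E_0[h\mid s]=0$, and \emph{backward} if $\E_0[h\mid s^+,O]=\E_0[h\mid O]$. Call $(c_t)$ \emph{predictable} if each $c_t$ is $\cG_{t-1}$-measurable and square integrable. For such coefficients, Lemma~\ref{lem:conceal} gives $\E[c_t^2h(\omega_t)^2]=\|h\|_0^2\,\E c_t^2$.

If $h$ is forward, the terms $c_th(\omega_t)$ are martingale differences for $(\cH_t)$. If $h$ is backward and $\bar h(O)=\E_0[h\mid O]$, write
\begin{equation}\label{eq:split}
c_th(\omega_t)=c_t\bar h(O_t)+c_t\big(h(\omega_t)-\bar h(O_t)\big).
\end{equation}
By Lemma~\ref{lem:conceal}, these two terms are martingale differences in \eqref{eq:filtration}, for the steps $\cG_{t-1}\subseteq\cG_t$ and $\cR_t\subseteq\cR_{t-1}$ respectively. A linear function of $\xi_n$ with square-integrable $\cG_n$-measurable coefficients is a martingale difference for the step $\cG_n\subseteq\cR_n$. Hence backward terms from different times are orthogonal to each other and to every such linear function.

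\begin{lemma}[Accumulated errors]\label{lem:errors}
If $\E_0h=0$ and $(c_t)$ is predictable, then
\[
\Big\|\sum_tc_th(\omega_t)\Big\|_{L^2}\le\Big(\|h\|_0+2\eps^{-3/2}\big\|\E_0[h\mid s]\big\|_0\Big)\Big(\sum_t\E c_t^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
On mean-zero functions of $\omega$, consider the orthogonal projections $Jh=\E_0[h\mid s]$ and $\Pi h=\E_0[h\mid s^+,O]-\E_0[h\mid O]$. Put $\delta=\eps^3$. The pair $(s^+,O)$ has the same law whether or not the redraw occurs. So for $g$ in the range of $J$,
\[
\E_0[g\mid s^+=z,O]=(1-\delta)\,\E_0[g\mid s'=z,O]+\delta\,\E_0[g\mid O].
\]
It follows that $\|\Pi g\|_0\le(1-\delta)\|g\|_0$, and so $I-J\Pi J\succeq\delta I$ on the range of $J$.

Let $g=(I-J\Pi J)^{-1}Jh$ and $h_1=(I-\Pi)g$. Then $\Pi h_1=0$ and $Jh_1=Jh$, so $h_1$ is backward and $h-h_1$ is forward. Also
\[
\|h_1\|_0^2=\E_0[gh_1]=\E_0[g\,Jh]\le\|Jh\|_0^2/\delta .
\]
Each of the two resulting sums has orthogonal terms. The triangle inequality finishes the proof.
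\end{proof}

Write $\eta=\eta(A)$, $v=v(O)$, $a=(I-\Lambda)v$ and $\Sigma=\E_0[\eta\eta^\top\mid O]-vv^\top$, so that $\E_0\Sigma=B^2$. The symbol $\mathcal O_2(\eps^p)$ denotes a term with $\|\cdot\|_0\le C\eps^p$.

\begin{lemma}[One step]\label{lem:step}
There is a matrix $L=L(O)$ with $\|L\|\le C$ and $\E_0L=0$ such that
\begin{align}
s'&=s+\eps(\eta-a)-\eps^2Ls+\mathcal O_2(\eps^3),\label{eq:step1}\\
\E_0[\eta\mid u,O]&=v+\eps\Sigma(I-\Lambda)s+\mathcal O_2(\eps^2).\label{eq:step2}
\end{align}
\end{lemma}
\begin{proof}
Let $L$ be the lower triangular matrix with
\[
L+L^\top=(I-\Lambda)\Sigma(I-\Lambda)-\Lambda\,\E_0[\eta\eta^\top\mid O]\,\Lambda .
\]
The right side is bounded, and its mean is $(I-\Lambda)^2B^2-\Lambda^2=0$ by \eqref{eq:identities}.

Condition on $O$, and define $z$ by $u=\eps a+(I+\eps^2L)z$. Put $h_j=\eta(j)-a$ and $z_j=z-\eps h_j+\eps^2Lz$. The density of $z$ with respect to $N(0,I_m)$ is
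\[
p(z)=\det(I+\eps^2L)\sum_j\pi_j\,e^{(\|z\|^2-\|z_j\|^2)/2}\,\ell_j(z_j).
\]
Remove the clipping from $\ell_j$ for the moment, and expand in $\eps$ at fixed $z$. Note that $h_j-\Lambda\eta(j)=(I-\Lambda)(\eta(j)-v)$. The constant term is $1$. The coefficient of $\eps$ is $\sum_j\pi_j\ip{h_j-\Lambda\eta(j)}{z}=0$. The coefficient of $\eps^2$ is
\[
\sum_j\pi_j\Big[\frac{\ip{h_j}{z}^2-\|h_j\|^2}{2}-\ip{h_j}{z}\ip{\Lambda\eta(j)}{z}+\ip{h_j}{\Lambda\eta(j)}\Big]-z^\top Lz+\operatorname{tr}L .
\]
This equals $\frac12(z^\top Gz-\operatorname{tr}G)$, where
\[
G=\sum_j\pi_j\Big[(h_j-\Lambda\eta(j))(h_j-\Lambda\eta(j))^\top-\Lambda\eta(j)\eta(j)^\top\Lambda\Big]-L-L^\top=0 .
\]
On $[0,\eps_0]$ the third derivative in $\eps$ is at most $C(1+\|z\|)^Ce^{C\eps_0\|z\|^2}$ in absolute value. Restoring the clipping changes $\ell_j(z_j)$ by at most $C\eps\|z_j\|\mathbf 1\{\|z_j\|>\eps^{-1/2}\}\le C\eps^3\|z_j\|^5$. For small $\eps_0$ we conclude that
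\[
|p(z)-1|\le C\eps^3e^{\|z\|^2/8}.
\]
So the $\chi^2$ divergence of the law of $z$ from $N(0,I_m)$ is at most $C\eps^6$, and hence so is the relative entropy.

We now use the inequality of \citet{talagrand}: in the increasing coupling of a law $\nu$ on $\R$ with $N(0,1)$, the mean squared difference is at most $2\,\mathrm{KL}(\nu\,\|\,N(0,1))$. The map from $z$ to $s'$ is lower triangular, and each output coordinate is strictly increasing in the matching input coordinate. Given the earlier coordinates, each coordinate is therefore such a coupling. Summing with the chain rule for relative entropy gives $\E_0[\|s'-z\|^2\mid O]\le C\eps^6$. Since $z=s+\eps(\eta-a)-\eps^2Ls+\mathcal O_2(\eps^3)$, this proves \eqref{eq:step1}.

By Bayes' rule, $\E_0[\eta\mid u,O]=\sum_j\pi_j\eta(j)e^{\theta_j}/\sum_j\pi_je^{\theta_j}$, where
\[
\theta_j=\eps\ip{\eta(j)}{u}-\tfrac12\eps^2\|\eta(j)\|^2+\log\ell_j(u-\eps\eta(j)).
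\]
Using $\|s-\bar s\|\le\eps\|s\|^3$ for all $s$, we get $|\theta_j-\eps\eta(j)^\top(I-\Lambda)u|\le C\eps^2(1+\|u\|)^3$. As a function of $\theta\in\R^k$, the ratio has bounded second derivatives. So it differs from $v+\sum_j\pi_j(\eta(j)-v)\theta_j$ by at most $C\|\theta\|^2$. Substituting, and using $\|u-s\|\le C\eps$, gives \eqref{eq:step2}.
\end{proof}

\begin{lemma}[Implicit regression]\label{lem:lms}
In \eqref{eq:lms} with unit vectors $x_t$ and $0\le\gamma\le1$, put $Q=\ip{\mu}{r}$. Then
\[
\|\beta_n\|^2=2\gamma\ip{r}{f}+\gamma^2\|r\|^2,\quad \|r\|\le2\|\mu\|,\quad \|f\|\le3\|\mu\|,\quad \max_t\|\beta_t\|^2\le4\gamma\|\mu\|^2.
\]
If $\gamma>0$, then $Q\le\gamma\|\mu\|^2+\min_\beta\big[\|\mu-X\beta\|^2+2\|\beta\|^2/\gamma\big]$.
\end{lemma}
\begin{proof}
The case $\gamma=0$ is immediate. Otherwise the identity follows by expanding $\|\beta_t\|^2$ and summing. It gives
\[
Q=(1-\gamma/2)\|r\|^2+\|\beta_n\|^2/(2\gamma).
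\]
Together with $Q\le\|\mu\|\|r\|$, applied to every prefix, this gives the three inequalities. For any $\beta$, Cauchy--Schwarz gives
\[
Q=\ip{\mu-X\beta}{r}+\frac{\ip{\beta}{\beta_n}}{\gamma}\le\sqrt Q\,\Big(\frac{\|\mu-X\beta\|^2}{1-\gamma/2}+\frac{2\|\beta\|^2}{\gamma}\Big)^{1/2}.
\]
So $Q$ is at most $1+\gamma$ times the minimum, and the minimum is at most $\|\mu\|^2$.
\end{proof}

\begin{proof}[Proof of parts 2 and 3]
Let $D=\eta-\E_0[\eta\mid u,O]$. Since $s^+$ is a function of $(u,O)$ and independent randomness, $\E_0[D\mid s^+,O]=0$. So the coordinates of $D+v$ and of $a$ are backward. Define the mean-zero vectors
\[
e=\eta-(D+v)-\eps B\Lambda s^+,\qquad \tilde e=\eta-a-(s^+-s)/\eps .
\]

We first show that their contributions are small. The redraw satisfies $\|s^+-s'\|_0^2=2m\eps^3$ and $\E_0[s^+-s'\mid s]=-\eps^3\E_0[s'\mid s]$. With Lemma~\ref{lem:step}, this gives $s^+=s+\mathcal O_2(\eps)$ and
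\[
e=\eps\big(\Sigma(I-\Lambda)-B\Lambda\big)s+\mathcal O_2(\eps^2),\qquad
\tilde e=\eps Ls-(s^+-s')/\eps+\mathcal O_2(\eps^2).
\]
Both matrices multiplying $s$ are bounded functions of $O$ with mean zero, because $B^2(I-\Lambda)=B\Lambda$. Given $s$, the signal has law $\sum_jq_j\ell_j(s)P_j$, so their conditional means have norm at most $C\eps\|s\|$. Hence $e$ and $\tilde e$ are $\mathcal O_2(\sqrt\eps)$, and their conditional means given $s$ are $\mathcal O_2(\eps^2)$. For each of their coordinates, the first factor in the bound of Lemma~\ref{lem:errors} is at most $C\sqrt\eps$.

Run \eqref{eq:lms} in each coordinate $i$, with $\gamma_i=\eps^2b_i\lambda_i$. The resulting $r_t,f_t\in\R^m$ are predictable. If $\xi_{t,i}$ is row $i$ of $\xi_t$, then
\[
\ip{\beta_{t,i}}{\xi_{t,i}}-\ip{\beta_{t-1,i}}{\xi_{t-1,i}}=f_{t,i}(s^+_{t,i}-s_{t,i})+\gamma_ir_{t,i}s^+_{t,i}.
\]
Use $\mu_t=r_t+f_t$ and telescope. This gives the exact decomposition $n(\hat\tau-\tau)=U_0+U_1$, where
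\[
U_0=\sum_t\big(\ip{r_t}{D_t+v_t}+\ip{f_t}{a_t}\big)+\frac1\eps\sum_i\ip{\beta_{n,i}}{\xi_{n,i}},\qquad
U_1=\sum_t\big(\ip{r_t}{e_t}+\ip{f_t}{\tilde e_t}\big).
\]
A subscript $t$ on a function of $\omega$ denotes its value at $\omega_t$. Let $T=\sum_i\E\|\mu^{(i)}\|^2$. Lemmas~\ref{lem:errors} and~\ref{lem:lms} give $\E U_1^2\le C\eps T$.

The $n$ backward terms of $U_0$ and its final term are mutually orthogonal. By \eqref{eq:step2}, $D+v=\eta+\mathcal O_2(\eps)$. By \eqref{eq:identities},
\[
\E_0\eta\eta^\top=I,\qquad\E_0\eta a^\top=I-B,\qquad\E_0aa^\top=\operatorname{diag}(\kappa_i).
\]
The final term has second moment $\eps^{-2}\sum_i\E\|\beta_{n,i}\|^2$. By Lemma~\ref{lem:lms}, this is within $C\eps^2T$ of $\sum_{t,i}2b_i\lambda_i\E[r_{t,i}f_{t,i}]$. Up to an error of at most $C\eps T$, we therefore find that $\E U_0^2$ equals
\[
\sum_{t,i}\E\big[r_{t,i}^2+(1+\kappa_i)r_{t,i}f_{t,i}+\kappa_if_{t,i}^2\big]
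=\sum_{t,i}\E\big[\kappa_i\mu_{t,i}^2+(1-\kappa_i)\mu_{t,i}r_{t,i}\big]=\E V .
\]
In particular $\E U_0^2\le CT$, and Cauchy--Schwarz gives part 2. Part 3 follows from Lemma~\ref{lem:lms}, since $2/\gamma_i\le4/(\eps^2b_i^2)$ and any $\beta\in\R^d$ can be padded with a zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:multi}}
We may assume $\zeta\le1/3$. For each $i$ with $\rho_i>0$, the recruiter keeps the vector
\[
M_{t,i}=\sum_{u\le t}g_{u,i}x_u,\qquad g_{u,i}=v_i(O_u)/\rho_i .
\]
It chooses $x_t$ to be a unit vector, supported on the first $k$ coordinates, that is orthogonal to all the $M_{t-1,i}$. This is possible because there are at most $k-1$ of them. If $\rho_i=0$ the bound on $W_i$ is trivial. Fix $i$ with $\rho_i>0$ and drop it from the notation.

By orthogonality, $\|M_n\|^2=\sum_tg_t^2$. By \eqref{eq:channel}, the vector
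\[
N=M_n-\rho W=\sum_t(g_t-\rho\eta_t)x_t
\]
is a sum of martingale differences, whatever the design does. So
\[
\E\|M_n\|^2=n\sum_j\bar q_j\E_0[g^2\mid A=j],\qquad
\E\|N\|^2=n\sum_j\bar q_j\E_0[(g-\rho\eta)^2\mid A=j].
\]
With $q_j$ in place of $\bar q_j$, the two sums equal $1$ and $b^2$. Their difference is $\rho^2\sum_j\bar q_j\eta(j)^2\ge\rho^2(1-\zeta)$. The triangle inequality in $L^2$ now gives
\[
\rho\|W\|_{L^2}\ge\|M_n\|_{L^2}-\|N\|_{L^2}
=\frac{\E\|M_n\|^2-\E\|N\|^2}{\|M_n\|_{L^2}+\|N\|_{L^2}}
\ge\frac{\rho^2(1-\zeta)\sqrt n}{(1+b)\sqrt{1+\zeta}} .
\]
Since $\rho^2/(1+b)^2=\kappa$ and $(1-\zeta)^2/(1+\zeta)\ge1-3\zeta$, the bound on the imbalance follows.

For two arms, let $\beta=R(\chi_1,\chi_2,0,\dots,0)$ and $\mu_t=\ip{\beta}{x_t}+\sigma\chi_{t+2}$, where the $\chi$'s are independent uniform signs drawn privately by the recruiter. They are independent of the covariates and assignments. Hence $\E\|\mu\|^2=n(R^2+\sigma^2)$, and
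\[
n^2\E(\hat\tau-\tau)^2=R^2\,\E\|W\|^2+\sigma^2\sum_t\E\eta_t^2\ge(1-3\zeta)\,n(\kappa R^2+\sigma^2).
\]
This is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}
Constants here depend on $q$ and $\rho$. Put $h=c^{-1/3}$, $H=\max_j|\eta(j)|$ and
\[
\nu_t=\|x_t\|^2,\quad S_t=\ip{w_{t-1}}{x_t},\quad\psi_t=\psi(S_t),\quad\tilde\psi_t=\psi(\ip{w_t}{x_t})=\psi(S_t+\nu_t\eta_t).
\]
Let $Y=\sum_t\E\nu_t\le n$ and $Z=\sum_t\E[S_t\psi_t]\ge0$. Given the past, $(A_t,O_t)$ has density $1-\eta\psi_t$ with respect to its law under $\E_0$. So $\eta_t$ has conditional mean $-\psi_t$ and conditional second moment within $Ch$ of one. Expanding $\|w_t\|^2$ gives
\begin{equation}\label{eq:energy}
\E\|w_n\|^2\le1+Y-2Z+Chn .
\end{equation}
Thus $\E\|w_n\|^2\le Cn$ and $Z\le Cn$. Since $W=w_n-w_0$, we have $\E\|W\|^2\le\E\|w_n\|^2+C\sqrt n$, and $\sqrt n\le hn+c$. These bounds prove the theorem if $b=0$, or if $c$ is below any fixed constant. So assume $b>0$, $4Hh\le b$ and $ch\ge2H$. As $\kappa=1-2\lambda$, it remains to show that
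\begin{equation}\label{eq:goal}
Z\ge\lambda Y-C(hn+cd\log n).
\end{equation}

\emph{Time reversal.} Condition on the recruiter's randomness, and let $P=\sum_jq_jP_j$. Let $p_0$ be the density of $w_0$, and $p_1$ that of $N(0,\E\|w_n\|^2I_d/d)$, with the unconditional expectation. The path $(w_0,A_1,\dots,A_n,O_1,\dots,O_n)$ has density
\[
p_0(w_0)\prod_t\pi_{A_t}(O_t)(1-\eta_t\psi_t)
\]
with respect to the product of Lebesgue measure, counting measure and $P^n$. We claim that the positive function
\[
p_1(w_n)\prod_t\pi_{A_t}(O_t)(1+\theta_t),\qquad\theta_t=\big(\eta_t-v(O_t)\big)\tilde\psi_t/b,
\]
is also a probability density. Fix the signals, which fixes the covariates. For each assignment sequence, translate the integration variable from $w_0$ to $w_n$. Then $\tilde\psi_t$ depends only on $w_n$ and $A_{t+1},\dots,A_n$. Sum over $A_1$, then $A_2$, and so on. Each sum equals one, because $\sum_j\pi_j(\eta(j)-v)=0$. This proves the claim. Relative entropy is nonnegative, so after averaging over the recruiter's randomness,
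\begin{equation}\label{eq:entropy}
\sum_t\E\log\frac{1+\theta_t}{1-\eta_t\psi_t}\le\E\log\frac{p_0(w_0)}{p_1(w_n)}=\frac d2\log\E\|w_n\|^2\le Cd\log n .
\end{equation}

\emph{One step.} Drop the index $t$, and let $\E'$ denote expectation given the past. We use $\psi^2\le S\psi/c$, $|\tilde\psi-\psi|\le H/c$ and $\E_0[(\eta-v)\eta]=\E_0(\eta-v)^2=b^2$.

If $|S|\le ch-H$, then $\tilde\psi-\psi=\nu\eta/c$. Otherwise $S\psi\ge ch^2/4=1/(4h)$. In both cases
\[
c\,\E'[(\eta-v)(\tilde\psi-\psi)]\ge b^2\nu-Ch(1+S\psi).
\]
Since $\E'(\eta-v)=-b^2\psi$, it follows that
\[
c\,\E'\theta\ge b\nu-bS\psi-Ch(1+S\psi).
\]
Next, $\tilde\psi^2\le\psi^2+Ch/c$ and $\E'(\eta-v)^2\le b^2+Ch$, so $c\,\E'\theta^2\le S\psi+Ch(1+S\psi)$. Also
\[
\E'\log(1-\eta\psi)=\E_0[(1-\eta\psi)\log(1-\eta\psi)]\le(\tfrac12+Ch)\psi^2 .
\]
Finally $|\theta|\le2Hh/b\le1/2$, so $\log(1+\theta)\ge\theta-(\frac12+Ch)\theta^2$. Combining these estimates,
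\[
c\,\E'\log\frac{1+\theta}{1-\eta\psi}\ge b\nu-(1+b)S\psi-Ch(1+S\psi).
\]
Sum over $t$, and use \eqref{eq:entropy} and $Z\le Cn$. This gives $bY-(1+b)Z\le C(hn+cd\log n)$, which is \eqref{eq:goal}. \qed

\subsection{Other Proofs}
\begin{proof}[Proof of Proposition~\ref{prop:clt}]
We have $\E U_1^2=o(n)$, so it suffices to treat $U_0$. By \eqref{eq:split}, it is a martingale in the filtration \eqref{eq:filtration}. Its increments are first the $r_tv_t+f_ta_t$, then $\ip{\beta_n}{\xi_n}/\eps$, and then the $r_tD_t$ in reverse order.

By Lemma~\ref{lem:lms}, $\max_t\|\beta_t\|=O(\eps\sqrt n)$. So increments of the first and third kinds are uniformly $o(\sqrt n)$. Enlarge the probability space to write $\xi_n$ as a sum of $n$ independent $N(0,I/n)$ vectors, drawn independently of everything else given $\xi_n$, and reveal these one at a time. This splits the middle increment into $n$ conditionally Gaussian increments of bounded variance. The conditional Lindeberg condition follows.

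The conditional variances of the first two kinds sum to
\[
\sum_t\big(\rho^2r_t^2+2(1-b)r_tf_t+\kappa f_t^2\big)+\|\beta_n\|^2/\eps^2 .
\]
The variance of the two-valued variable $\eta$ is a Lipschitz function of its mean. So \eqref{eq:step2} gives $\E_0[D^2\mid u,O]=\Sigma+\mathcal O_2(\eps)$, and hence $\E_0[D^2\mid s^+,O]=\Sigma+\mathcal O_2(\eps)$. The conditional variances of the third kind therefore sum to $\sum_tr_t^2\Sigma_t+o_P(n)$. The martingale $\sum_tr_t^2(\Sigma_t-b^2)$ has variance at most $C\sum_t\E r_t^4=o(n^2)$, so this sum is $b^2\|r\|^2+o_P(n)$.

By Lemma~\ref{lem:lms} and \eqref{eq:identities}, the total conditional variance is $V+o_P(n)$. A martingale array that satisfies the conditional Lindeberg condition, and whose total conditional variance converges in probability to a constant, is asymptotically normal with that variance \citep[Section~3.2]{hall}.
\end{proof}

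\begin{proof}[Proof of Proposition~\ref{prop:need}]
Fix a nonrandom $(X,\mu)$. Unbiasedness for all nonrandom outcomes gives $\E\eta_t=0$, and so $\E\eta_t^2=1$. Now let a recruiter send the same covariates, with outcomes corresponding to $\tilde\mu_t=\mu_t\sum_{u<t}\mu_uv(O_u)$. The assignments depend only on $X$ and the design's randomness. Their law is therefore unchanged, and $\E[v(O_u)\mid A_1,\dots,A_n]=\rho^2\eta_u$. Unbiasedness against this recruiter gives
\[
0=\E\sum_t\tilde\mu_t\eta_t=\rho^2\sum_{u<t}\mu_u\mu_t\E[\eta_u\eta_t]=\frac{\rho^2}{2}\Big(\E\Big(\sum_t\mu_t\eta_t\Big)^2-\|\mu\|^2\Big).\qedhere
\]
\end{proof}

\end{document}
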